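\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\bbR{\mathbb{R}}\def\bbC{\mathbb{C}}\def\bbK{\mathbb{K}}\def\bbP{\mathbb{P}}
\def\bfe{\mathbf{e}}\def\bff{\mathbf{f}}\def\bfh{\mathbf{h}}\def\bfp{\mathbf{p}}
\def\bfu{\mathbf{u}}\def\bfv{\mathbf{v}}\def\bfw{\mathbf{w}}\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}\def\bfB{\mathbf{B}}\def\bfC{\mathbf{C}}\def\bfE{\mathbf{E}}
\def\bfJ{\mathbf{J}}\def\bfM{\mathbf{M}}\def\bfP{\mathbf{P}}\def\bfV{\mathbf{V}}
\def\bfW{\mathbf{W}}\def\bPhi{\boldsymbol{\Phi}}
\def\scrS{\mathscr{S}}\def\scrR{\mathscr{R}}
\def\calT{\mathcal{T}}\def\calO{\mathcal{O}}

\begin{document}
\begin{frontmatter}
\title{Decoupling multivariate polynomials:\\ the gap between CP rank and structured rank under uniqueness}
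\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Polynomial maps are commonly decoupled into univariate branches through a canonical polyadic (CP) decomposition of a tensor of Jacobians or of coefficients. It has been suggested that a unique CP decomposition must yield a decoupled representation. We show that this is false, and we measure the failure.

First, for every square $r\ge4$ we construct a real map whose tensor has a real CP decomposition of rank $r$ that is unique over $\bbC$ and has finite condition number, while the map needs at least $4^{\sqrt r}/(12r^{3/4})$ branches. Second, we prove that under the same assumptions $r^{O(\sqrt r)}$ branches always suffice, for any degree and any numbers of inputs and outputs. The worst case is therefore $\exp(r^{1/2+o(1)})$. No bound in terms of $r$ alone exists if the condition number may be infinite, or if uniqueness is assumed only over $\bbR$.
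\end{abstract}
\end{frontmatter}

\section{Introduction}
Decoupling replaces a multivariate polynomial map by a bank of univariate polynomials, called branches, placed between two linear transformations. The model is used in nonlinear system identification \cite{VVU,DIS} and has been extended to several layers \cite{DUDI}. Its size is governed by the number of branches, which is usually estimated by the CP rank of a third-order tensor. This tensor is built either from the coefficients of the map \cite{VVU} or from its Jacobians at sampling points \cite{DIS}.

Usevich, Dreesen and Ishteva \cite{UDI} proved that the two tensors have the same rank when there are enough sampling points. They also showed that the least number of branches is a \emph{structured} CP rank, in which every rank-one term must itself come from a polynomial map. In \cite[\S6.1]{UDI} they asked whether the two ranks coincide, by analogy with Comon's question for symmetric tensors. They also stated, without proof, that a unique CP decomposition should be structured.

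Without uniqueness the two ranks differ for a simple reason. The tensor of a single polynomial is a matrix, whose rank does not exceed the number of variables (compare \cite[Example~2.6]{GOV}). The decoupling methods, however, are meant for tensors with a unique decomposition, and this example says nothing about them.

In this paper we ask how many branches a map may need when its tensor has a unique CP decomposition of rank $r$. For real decompositions that are unique over $\bbC$ and have finite condition number, the worst case lies between $4^{(1-o(1))\sqrt r}$ and $r^{O(\sqrt r)}$. Thus uniqueness does not give a decoupled representation, or even one of polynomial size. It does give a subexponential bound that is independent of the degree. We also show that both assumptions are needed for such a bound.

We know of no earlier bounds of this kind. The identifiability results of \cite{DIS,CQU} start from a map that is already known to have $r$ branches. Comon's question has a negative answer (see \cite{Li} for recent work on the size of the gap), but for third-order tensors polarization bounds the ratio of the two ranks by a constant. The result closest to our upper bound is due to Shpilka \cite{Shp}: a form of degree $d$ and border Waring rank $r$ has Waring rank at most $d\,r^{O(\sqrt r)}$. It does not give our bound, because the border rank of our examples is itself exponential in $\sqrt r$. We do borrow from it the idea of a recursion with about $\sqrt r$ rounds. The other background idea is classical: solutions of a linear differential system are controlled by the complex rank-one matrices in its symbol \cite{Spe}.

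Section~\ref{sec:model} defines the two ranks and states the results. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:dim} gives upper bounds in terms of the numbers of inputs and outputs. Section~\ref{sec:rank}, the main technical part, gives upper bounds in terms of the CP rank. Section~\ref{sec:assumptions} examines the assumptions, and Section~\ref{sec:concl} lists open questions.

\subsection*{Notation}
The field $\bbK$ is $\bbR$ or $\bbC$. Vectors and matrices are in boldface, tensors are calligraphic, and ``$\circ$'' is the outer product. Transposes and orthogonal complements involve no conjugation, and $\langle\bfB,\bfC\rangle=\sum_{i,j}b_{ij}c_{ij}$. The matrix units are $\bfE_{ij}$. Projective spaces are complex, and their points are represented by nonzero vectors. ``Generic'' means outside a proper algebraic subset. The tangent space to the rank-one matrices at $\bfB=\bfw\bfv^\top$ is $T(\bfB)=\{\dot\bfw\bfv^\top+\bfw\dot\bfv^\top\}$, where $\dot\bfw,\dot\bfv$ are arbitrary.

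\section{The decoupling model and the two ranks}\label{sec:model}
\subsection{Decoupled representations and tensorizations}
Let $\bff:\bbK^m\to\bbK^n$ be a polynomial map of degree $d\ge1$ with $\bff(\mathbf 0)=\mathbf 0$. A decoupled representation with $R$ branches is an identity
\begin{equation}\label{eq:model}
\bff(\bfu)=\sum_{k=1}^R\bfw_k\,g_k(\bfv_k^\top\bfu),
\end{equation}
where the $g_k$ are univariate polynomials. We denote by $R_\bbK(\bff)$ the least $R$ for which such a representation exists over $\bbK$. For real maps $R_\bbC\le R_\bbR$, and $R_\bbR$ is the structured CP rank of \cite[Corollary~2]{UDI}. Let $\bff_s$ be the homogeneous part of $\bff$ of degree $s$. Taking homogeneous parts in \eqref{eq:model} shows that $\bff_s$ is a sum of $R_\bbK(\bff)$ maps of the form $\bfw(\bfv^\top\bfu)^s$.

The frontal slices of the tensor $\mathcal Q$ of \cite{VVU,UDI} are, up to nonzero factors and repetitions, the coefficient matrices of the Jacobian $\bfJ_\bff(\bfu)$. The frontal slices of the tensor $\mathcal J$ of \cite{DIS} are the values of $\bfJ_\bff$ at the sampling points. As in \cite[Theorem~1]{UDI}, we assume that no nonzero polynomial of degree less than $d$ vanishes at all these points. The slices of both tensors then span the same space
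\[
\scrS(\bff)=\operatorname{span}_\bbC\{\bfJ_\bff(\bfu)\}=\scrS(\bff_1)+\dots+\scrS(\bff_d)\subseteq\bbC^{n\times m}.
\]
Throughout the paper, $\calT$ stands for either $\mathcal Q$ or $\mathcal J$.

Consider a CP decomposition
\begin{equation}\label{eq:cpd}
\calT=\sum_{k=1}^r\bfw_k\circ\bfv_k\circ\bfh_k=\sum_{k=1}^r\bfB_k\circ\bfh_k,\qquad \bfB_k=\bfw_k\bfv_k^\top,
\end{equation}
and let $\bfW$ and $\bfV$ have columns $\bfw_k$ and $\bfv_k$. The decomposition is \emph{unique over $\bbK$} if $r$ is the rank of $\calT$ over $\bbK$ and every $r$-term decomposition over $\bbK$ has the same terms. We call it \emph{stable} if the tangent spaces
\[
\{\bfC\circ\bfh_k+\bfB_k\circ\dot\bfh:\ \bfC\in T(\bfB_k),\ \dot\bfh\text{ arbitrary}\},\qquad k=1,\dots,r,
\]
are in direct sum. For a real decomposition this condition is the same over both fields, and it holds exactly when the condition number is finite \cite[Theorem~1.1]{BV}.

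\subsection{Main results}
\begin{theorem}\label{thm:lower}
Let $m,n\ge3$ and $r=(m-1)(n-1)$. For generic real $\bfW$ and $\bfV$ there is a real map $\bff$ of degree $n$ with a real decomposition \eqref{eq:cpd} that is stable and unique over $\bbC$, such that
\[
R_\bbC(\bff)\ge\frac1{m+n-1}\binom{m+n-3}{n-1}.
\]
For $m=n$ the right-hand side is at least $4^{\sqrt r}/(12r^{3/4})$.
\end{theorem}

For example, with $m=n=21$ the CP rank is $400$, while more than $10^9$ branches are needed. The next theorem shows that this is close to the worst possible behavior.

\begin{theorem}\label{thm:upper}
Let $\bff$ have degree $d$, and let \eqref{eq:cpd} be a decomposition with factors over $\bbK$ that is unique over $\bbC$. Put $\Delta=\binom{m+n-2}{n-1}$.
\begin{enumerate}
\item We have $R_\bbK(\bff)\le(2rd)^{3\sqrt r+3}$ and $R_\bbC(\bff)\le(d+1)\Delta$.
\item If the decomposition is also stable, then $R_\bbK(\bff)\le r+(2r^2)^{3\sqrt r+3}$ and $R_\bbC(\bff)\le\Delta$.
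\end{enumerate}
\end{theorem}

For $m=n$, the lower bound of Theorem~\ref{thm:lower} equals $\Delta/(4n-2)$, so it is optimal for these dimensions up to a linear factor. In terms of $r$ we obtain the following.

\begin{corollary}
Let $E(r)$ be the supremum of $R_\bbR(\bff)$ over real maps, of any degree and dimensions, whose tensor has a real CP decomposition of rank at most $r$ that is stable and unique over $\bbC$. Then
\[
(2-o(1))\sqrt r\ \le\ \log_2E(r)\ \le\ (6+o(1))\sqrt r\,\log_2r .
\]
\end{corollary}

Finally, neither stability nor uniqueness over $\bbC$ can be dispensed with.

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item For each $d\ge3$ there is a map $\bff:\bbR^3\to\bbR^3$ of degree $d$ whose tensor has a real CP decomposition of rank $5$ that is unique over $\bbC$, and $R_\bbC(\bff)\ge d$.
\item For all $\rho\ge1$ and $d\ge5$ there is a real map of degree $d$ whose tensor has a stable real CP decomposition of rank $8\rho$ that is unique over $\bbR$, and $R_\bbC(\bff)\ge\frac1\rho\binom{d+\rho-1}{d}$.
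\end{enumerate}
\end{theorem}

\subsection{Uniqueness and stability in terms of the slices}
We first translate the assumptions into properties of a matrix space. The arguments are standard.

\begin{lemma}\label{lem:slices}
Let \eqref{eq:cpd} be a decomposition over $\bbK$ with nonzero terms, and let $\scrS$ be the $\bbK$-span of the frontal slices of $\calT$.
\begin{enumerate}
\item If it is unique over $\bbK$, every rank-one matrix in $\scrS$ is a multiple of some $\bfB_k$.
\item If it is stable, then $\scrS\cap T(\bfB_k)\subseteq\bbK\bfB_k$ for all $k$.
\item If the $\bfB_k$ form a basis of $\scrS$, the converses of both statements hold.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\bfB\in\scrS$ can be written as $\sum_kt_k\bfB_k$.

1. Let $\bfB$ have rank one and, say, $t_1=1$. Then $\calT=\bfB\circ\bfh_1+\sum_{k\ge2}\bfB_k\circ(\bfh_k-t_k\bfh_1)$. By uniqueness, $\bfB\circ\bfh_1$ is a term of \eqref{eq:cpd}.

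2. Let $\bfB\in T(\bfB_1)$. In the identity $(\bfB-t_1\bfB_1)\circ\bfh_1-\sum_{k\ge2}t_k\bfB_k\circ\bfh_1=0$, the $k$-th summand lies in the $k$-th tangent space. Hence $\bfB=t_1\bfB_1$.

3. The matrices of any decomposition span a space containing $\scrS$. So there are at least $r$ of them, and if there are exactly $r$, they form a basis of $\scrS$. If the multiples of the $\bfB_k$ are the only rank-one matrices in $\scrS$, this basis is determined up to order and scaling, and it determines the third factors.

Next, the $\bfh_k$ are independent because $\dim\scrS=r$. Suppose that $\sum_k(\bfC_k\circ\bfh_k+\bfB_k\circ\dot\bfh_k)=0$ with $\bfC_k\in T(\bfB_k)$. Reducing the slices modulo $\scrS$ gives $\bfC_k\in\scrS$. By assumption $\bfC_k=c_k\bfB_k$, and independence of the $\bfB_k$ makes each summand zero.
\end{proof}

A \emph{relation} of a matrix space $\scrS$ is a matrix $\bPhi\in\scrS^\perp$. It acts on maps as the differential operator $\bPhi[\bff]=\langle\bPhi,\bfJ_\bff\rangle$. Thus $\scrS(\bff)\subseteq\scrS$ if and only if $\bPhi[\bff]=0$ for all relations. On a single branch,
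\begin{equation}\label{eq:branch}
\bPhi[\bfw\,g(\bfv^\top\bfu)]=(\bfw^\top\bPhi\bfv)\,g'(\bfv^\top\bfu).
\end{equation}

\section{Unique decompositions with large structured rank}\label{sec:lower}
Generic uniqueness for $r=(m-1)(n-1)$ and independent third factors is known, see \cite{CO}. At this rank the slices satisfy only $m+n-1$ relations, and these leave room for exponentially many independent maps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The variety $X\subset\bbP^{mn-1}$ of rank-one matrices has codimension $r$ and degree $\Delta$. By Bertini's theorem and the general position theorem \cite[Ch.~III, \S1]{ACGH}, a generic $r$-plane meets $X$ transversally in $\Delta\ge r+1$ points, any $r+1$ of which are linearly independent. In particular, the rational map that sends $r+1$ points of $X$ to their span is dominant, so generic points span such a plane. Let $\scrS$ be the span of the first $r$ points $\bfB_k=\bfw_k\bfv_k^\top$. It contains no other point of $X$, and $\scrS\cap T(\bfB_k)=\bbC\bfB_k$ by transversality.

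The forms of degree $n-1$ in $m$ variables make up a space of dimension $\Delta>r$. Hence the powers $(\bfv_k^\top\bfu)^{n-1}$ are also independent for generic $\bfv_k$. Since real points are Zariski dense, all these properties hold for generic real $\bfW$ and $\bfV$.

Let $\mathscr P$ be the space of homogeneous maps $\bfp$ of degree $n-1$ with $\scrS(\bfp)\subseteq\scrS$. Put $a=\binom{m+n-3}{n-2}$ and $b=\binom{m+n-3}{n-1}$, so that $a+b=\Delta$ and $(m-1)a=(n-1)b$. Each of the $m+n-1$ independent relations imposes $a$ linear conditions on $\bfp$. Therefore
\[
\dim\mathscr P\ge n(a+b)-(m+n-1)a=b .
\]
Sums of $R$ complex maps $\bfw(\bfv^\top\bfu)^{n-1}$ lie in a variety of dimension at most $R(m+n-1)$. The space $\mathscr P$ is defined over $\bbR$, so it contains a real map $\bfp$ outside these varieties for all $R<b/(m+n-1)$. Set
\[
\bff(\bfu)=\bfp(\bfu)+\sum_{k=1}^r\bfw_k(\bfv_k^\top\bfu)^n .
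\]
The independence of the powers gives $\scrS(\bff_n)=\scrS$, and hence $\scrS(\bff)=\scrS$. By Lemma~\ref{lem:slices}, expanding the slices in the basis $\bfB_k$ gives a real decomposition that is stable and unique over $\bbC$. Since $\bff_{n-1}=\bfp$, we have $R_\bbC(\bff)\ge b/(m+n-1)$.

For $m=n$ and $t=n-1=\sqrt r$, this bound equals $\binom{2t}{t}/(4t+2)$. It remains to use $\binom{2t}t\ge4^t/(2\sqrt t)$ and $4t+2\le6t$.
\end{proof}

\begin{remark}
The map $\bfp$ was chosen outside a closed set. Hence $\bff$ is not even a coefficientwise limit of maps with fewer than $b/(m+n-1)$ branches.
\end{remark}

\section{Upper bounds in terms of the dimensions}\label{sec:dim}
In this section we prove the two bounds of Theorem~\ref{thm:upper} that involve $\Delta$. We also show that stability confines the unstructured part of $\bff$ to low degrees. That degree bound is an instance of known regularity bounds for modules of dimension at most one \cite{CFN}. All three statements follow from one lemma, which we prove by the method of \cite{GLP}.

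\begin{lemma}\label{lem:koszul}
Let $Z\subseteq\bbP^{n-1}\times\bbP^{m-1}$ be the scheme defined by $\bfy^\top\bPhi_i\bfx=0$, $i=1,\dots,c$. Assume that $Z$ is reduced, and either finite (possibly empty) or of pure codimension $c$. Let $\bfp$ be a homogeneous map of degree $s\ge1$ with $\bPhi_i[\bfp]=0$ for all $i$. If $s\ge n$ or $c\le m+n-2$, then $\bfp$ is a linear combination of the maps $\bfw(\bfv^\top\bfu)^s$ with $(\bfw,\bfv)\in Z$.
\end{lemma}
\begin{proof}
Pair a form $F=\sum_iy_iF_i(\bfx)$ of bidegree $(1,s)$ with $\bfp$ by $\sum_iF_i(\partial/\partial\bfu)\,p_i$. This pairing is perfect, and its value on $\bfw(\bfv^\top\bfu)^s$ is $s!\,F(\bfw,\bfv)$. Multiples of $\bfy^\top\bPhi_i\bfx$ pair to zero with $\bfp$. So it suffices to show that each $F$ vanishing on $Z$ is a sum of such multiples.

Consider the Koszul complex
\[
\cdots\to\mathcal K_2\to\mathcal K_1\to\mathcal I_Z(1,s)\to0,\qquad \mathcal K_j=\calO(1-j,s-j)^{\oplus\binom cj}.
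\]
The map onto $\mathcal I_Z(1,s)$ is surjective, and the complex is exact outside a finite set. We need this map to be surjective on global sections.

Let $2\le j\le c$ and suppose that $H^{j-1}(\mathcal K_j)\ne0$. We apply the K\"unneth formula. The first factor has cohomology only in degree $n-1$, and only if $j\ge n+1$. The second factor must then have cohomology in degree $j-n\ge1$, which forces $j-n=m-1$ and $s-j\le-m$. Thus $c\ge m+n-1$ and $s\le n-1$, contrary to the assumption. Hence $H^{j-1}(\mathcal K_j)=0$ for all $j\ge2$.

Let $\mathcal Z_j$ and $\mathcal B_j$ be the cycles and boundaries in $\mathcal K_j$, $j\ge1$. As $\mathcal Z_j/\mathcal B_j$ has finite support, $H^j(\mathcal B_j)$ maps onto $H^j(\mathcal Z_j)$. As $H^j(\mathcal K_{j+1})=0$, it also embeds in $H^{j+1}(\mathcal Z_{j+1})$. Descending induction gives $H^1(\mathcal Z_1)=0$, and the required surjectivity follows.
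\end{proof}

\begin{proposition}\label{prop:dim}
Suppose that $\scrS(\bff)$ contains finitely many rank-one matrices up to scaling. Then $R_\bbC(\bff)\le(d+1)\Delta$. Suppose moreover that $\scrS(\bff)\cap T(\bfB)=\bbC\bfB$ for each such matrix $\bfB$. Then $R_\bbC(\bff)\le\Delta$, and for $s\ge n$ the part $\bff_s$ is a linear combination of the maps $\bfw(\bfv^\top\bfu)^s$ with $\bfw\bfv^\top\in\scrS(\bff)$.
\end{proposition}
\begin{proof}
The case $m=n=1$ is trivial, so let $m+n\ge3$. The relations of $\scrS(\bff)$ annihilate every $\bff_s$. They define a linear system of bilinear forms whose base locus is the finite set of rank-one matrices.

Take $m+n-3$ generic relations. By Bertini's theorem, their zero scheme $Z$ is smooth of dimension one away from the base locus. It is therefore a generically reduced complete intersection curve, and so it is reduced. Its degree in the Segre embedding is $\Delta$. On each component, of degree $e$ say, choose $de+1$ points. This makes at most $(d+1)\Delta$ points in total. A form of bidegree $(1,s)$, $s\le d$, that vanishes at these points vanishes on $Z$. By duality and Lemma~\ref{lem:koszul}, every $\bff_s$ is a combination of the maps $\bfw(\bfv^\top\bfu)^s$ attached to the chosen points. Summing over $s$ gives one branch per point.

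Under the second assumption, the differentials of the relations span the cotangent space at each base point. Then $m+n-2$ generic relations define a finite scheme that is reduced at the base points too, and it consists of $\Delta$ points. Lemma~\ref{lem:koszul} gives $R_\bbC(\bff)\le\Delta$. Finally, a basis of all relations defines the reduced base locus, and Lemma~\ref{lem:koszul} applies to it when $s\ge n$.
\end{proof}

\section{Upper bounds in terms of the CP rank}\label{sec:rank}
Both $m$ and $n$ can be of order $r$, and then $\Delta$ is exponential in $r$. To do better, we split the output space into about $\sqrt r$ layers and decouple them one after another. Each layer is obtained from the previous ones by solving inhomogeneous differential systems with few unknown functions.

\subsection{Integrating sums of ridge polynomials}
For a closed set $\Gamma\subseteq\bbP^{m-1}$, let $\scrR(\Gamma)$ be the span of the polynomials $(\bfv^\top\bfu)^s$, $\bfv\in\Gamma$, $s\ge0$. This space is graded and closed under differentiation. Let $\bbC[\bfx]$ act on polynomials by $x_j=\partial/\partial u_j$. By apolarity \cite{IK}, $\scrR(\Gamma)$ consists of the polynomials annihilated by the ideal $I(\Gamma)$.

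We also use the theorem of Eagon and Northcott \cite{EN}. Let $I$ be the ideal of maximal minors of an $\ell\times(\ell+j-1)$ matrix of linear forms, $j\ge1$. Every minimal prime of $I$ has height at most $j$. If $I$ has height $j$, then $\bbC[\bfx]/I$ is Cohen--Macaulay of degree $\binom{\ell+j-1}{j}$.

\begin{lemma}\label{lem:integrate}
Let $\scrS\subseteq\bbC^{\ell\times m}$ be a subspace, let $\kappa\ge1$ be an integer, and suppose that
\[
Y=\{\bfv\in\bbP^{m-1}:\ \bfw\bfv^\top\in\scrS\text{ for some }\bfw\ne\mathbf0\}
\]
is empty or has dimension less than $\kappa$. Let $\bfp:\bbC^m\to\bbC^\ell$ have degree at most $d$. Suppose that $\bPhi[\bfp]\in\scrR(\Gamma)$ for all relations $\bPhi$ of $\scrS$, where $\Gamma$ is finite. Then all components of $\bfp$ lie in $\scrR(\Gamma')$ for a set $\Gamma'$ with
\[
|\Gamma'|\le m^\ell\max\{d\,|\Gamma|,\ (d+1)^\kappa\}.
\]
\end{lemma}
\begin{proof}
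Put $c=m-1-\kappa$. If $c\le0$, any $\binom{d+m-1}{d}\le(d+1)^\kappa$ generic points will do. Assume that $c\ge1$.

\emph{Step 1: a chain of determinantal varieties.} Choose generic relations $\bPhi_1,\dots,\bPhi_{\ell+c-1}$. For $1\le j\le c$, let $I_j$ be the ideal of maximal minors of
\[
\bfM_j(\bfx)=\begin{bmatrix}\bPhi_1\bfx&\cdots&\bPhi_{\ell+j-1}\bfx\end{bmatrix},
\]
and let $Y_j\subset\bbP^{m-1}$ be the scheme it defines. If $\bfv\notin Y$, the vectors $\bPhi\bfv$, $\bPhi\in\scrS^\perp$, fill $\bbC^\ell$. By generic transversality \cite{Kle}, $Y_j\setminus Y$ is thus empty or generically reduced of pure codimension $j$. Every component of $Y_j$ has dimension at least $m-1-j\ge\kappa$, so none lies in $Y$. Hence $\bbC[\bfx]/I_j$ is Cohen--Macaulay and generically reduced, and therefore reduced. Its degree is $\delta_j=\binom{\ell+j-1}{j}$. We also put $\delta_0=1$.

\emph{Step 2: auxiliary points.} Replace each point of $\Gamma$ by $d$ distinct points outside $Y_1$ on a line through it, and call the result $\Gamma_0$. The $s$-th powers of such $d$ points span all binary forms of degree $s\le d-1$. Hence $\bPhi[\bfp]\in\scrR(\Gamma_0)$ for every relation.

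Choose a generic flag of projective subspaces $\Lambda_1\subset\dots\subset\Lambda_{c-1}$ with $\dim\Lambda_j=j-1$. For $1\le j<c$ and $\bfv\in\Gamma_0$, let $L_{j,\bfv}$ be the $j$-plane spanned by $\Lambda_j$ and $\bfv$. Define
\[
C_j=\bigcup_{\bfv\in\Gamma_0}L_{j,\bfv},\qquad\Gamma_j=C_j\cap Y_j .
\]
The space $\Lambda_j$ misses $Y_j$. Since $\bfv\notin Y_j$, Bertini's theorem shows that $L_{j,\bfv}$ meets $Y_j$ transversally in $\delta_j$ smooth points and misses $Y_{j+1}$. We claim that
\begin{equation}\label{eq:cap}
\scrR(Y_j)\cap\scrR(C_j)\subseteq\scrR(\Gamma_j).
\end{equation}

Let $A\subset\bbC[\bfx]$ be the subring generated by the linear forms vanishing on $\Lambda_j$. A basis of these forms is a system of parameters of the Cohen--Macaulay ring $\bbC[\bfx]/I_j$, which is therefore a free $A$-module. Let $\mathfrak p_\bfv\subset A$ be generated by the linear forms vanishing on $L_{j,\bfv}$. The quotient by $I_j+\mathfrak p_\bfv\bbC[\bfx]$ is Cohen--Macaulay of dimension one and generically reduced. So this ideal is radical and equals $I(L_{j,\bfv}\cap Y_j)$. Using freeness for the second equality, we get
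\[
I(\Gamma_j)=\bigcap_\bfv\bigl(I_j+\mathfrak p_\bfv\bbC[\bfx]\bigr)=I_j+\Bigl(\bigcap_\bfv\mathfrak p_\bfv\Bigr)\bbC[\bfx]\subseteq I_j+I(C_j).
\]
By apolarity this proves \eqref{eq:cap}.

\emph{Step 3: removing the right-hand sides.} We construct maps $\bfp^{(1)},\dots,\bfp^{(c)}$ of degree at most $d$ such that
\begin{itemize}
\item[(a)] $\bPhi_i[\bfp^{(j)}]=0$ for $i\le\ell+j-1$;
\item[(b)] the components of $\bfp-\bfp^{(j)}$ lie in $\scrR(\Gamma_0\cup\dots\cup\Gamma_{j-1})$.
\end{itemize}
Property (a) reads $\bfM_j(\partial/\partial\bfu)^\top\bfp^{(j)}=\mathbf0$. By Cramer's rule, it implies that $I_j$ annihilates the components of $\bfp^{(j)}$, so that they lie in $\scrR(Y_j)$.

For $i\le\ell$, write $\bPhi_i[\bfp]=\sum_{\bfv\in\Gamma_0}g'_{i,\bfv}(\bfv^\top\bfu)$ with $\deg g_{i,\bfv}\le d$. For $\bfv\in\Gamma_0$ the matrix $\bfM_1(\bfv)$ is invertible. Let $\bfw_{i,\bfv}^\top$ be the rows of its inverse. By \eqref{eq:branch}, we can take
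\[
\bfp^{(1)}=\bfp-\sum_{i,\bfv}\bfw_{i,\bfv}\,g_{i,\bfv}(\bfv^\top\bfu).
\]
Given $\bfp^{(j)}$ with $j<c$, consider $\psi=\bPhi_{\ell+j}[\bfp^{(j)}]$. It lies in $\scrR(Y_j)$ by (a). It also lies in $\scrR(C_j)$, by (b) and because $\bPhi_{\ell+j}[\bfp]\in\scrR(\Gamma_0)$ and $\Gamma_0\cup\dots\cup\Gamma_{j-1}\subseteq C_j$. By \eqref{eq:cap}, $\psi=\sum_{\bfv\in\Gamma_j}g'_\bfv(\bfv^\top\bfu)$ with $\deg g_\bfv\le d$. Each $\bfv\in\Gamma_j$ belongs to $Y_j\setminus Y_{j+1}$, so there is a vector $\bfw_\bfv$ with $\bfw_\bfv^\top\bfM_j(\bfv)=\mathbf0$ and $\bfw_\bfv^\top\bPhi_{\ell+j}\bfv=1$. Then
\[
\bfp^{(j+1)}=\bfp^{(j)}-\sum_{\bfv\in\Gamma_j}\bfw_\bfv\,g_\bfv(\bfv^\top\bfu)
\]
satisfies (a) and (b).

\emph{Step 4: counting.} The components of $\bfp^{(c)}$ lie in $\scrR(Y_c)$. Choose a set $\Gamma_c\subset Y_c$ whose $d$-th powers form a basis of the part of degree $d$ of $\scrR(Y_c)$. By differentiation, $\scrR(\Gamma_c)$ also contains the parts of lower degree. The ring $\bbC[\bfx]/I_c$ is free of rank $\delta_c$ over a polynomial ring in $\kappa+1$ linear forms. Thus $|\Gamma_c|\le\delta_c\binom{d+\kappa}{\kappa}\le\delta_c(d+1)^\kappa$. For $j<c$ we have $|\Gamma_j|\le\delta_jd\,|\Gamma|$. Since $\sum_{j=0}^c\delta_j=\binom{\ell+c}{\ell}\le(c+1)^\ell\le m^\ell$, the set $\Gamma'=\Gamma_0\cup\dots\cup\Gamma_c$ has the stated size.
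\end{proof}

\subsection{Splitting the outputs into layers}
Lemma~\ref{lem:integrate} multiplies the number of points by about $m^\ell$. We therefore need layers for which the values of $\ell$ add up to $O(\sqrt r)$. For $\scrS\subseteq\bbC^{n\times m}$ and a subspace $U\subseteq\bbC^n$, put
\[
\scrS_U=\{\bfB\in\scrS:\operatorname{range}\bfB\subseteq U\},\qquad\alpha(U)=\dim\scrS_U .
\]
The following construction is in the spirit of a Harder--Narasimhan filtration.

\begin{lemma}\label{lem:layers}
Let $\dim\scrS\le r$, and let $K$ be an integer such that $\alpha(U)<K$ whenever $\dim U=1$. There are subspaces $0=U_0\subsetneq\dots\subsetneq U_q=\bbC^n$ and integers $1\le\ell_i\le\dim(U_i/U_{i-1})$ with
\[
q\le r/K+1,\qquad\ell_i\le r/K+1,\qquad\ell_1+\dots+\ell_q\le2r/K+1,
\]
such that
\begin{equation}\label{eq:layer}
\alpha(U)-\alpha(U_{i-1})<K\quad\text{if }U_{i-1}\subseteq U\subseteq U_i\text{ and }\dim(U_i/U)=\ell_i-1 .
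\end{equation}
\end{lemma}
\begin{proof}
A \emph{jump} from $U$ is a subspace $U'\supset U$ with $\dim U'=\dim U+1$ and $\alpha(U')\ge\alpha(U)+K$. Call $U$ \emph{saturated} if there is no jump from it. Both $0$ and $\bbC^n$ are saturated.

If $\widetilde U\supseteq U$ is saturated, every jump $U'$ from $U$ stays inside $\widetilde U$. Otherwise $U'\cap\widetilde U=U$, so $\scrS_{U'}/\scrS_U$ embeds in $\scrS_{U'+\widetilde U}/\scrS_{\widetilde U}$, and $U'+\widetilde U$ is a jump from $\widetilde U$.

Suppose that a saturated $U_{i-1}\ne\bbC^n$ has been chosen. If $\alpha(\bbC^n)-\alpha(U_{i-1})<K$, finish with $U_i=\bbC^n$ and $\ell_i=1$. Then \eqref{eq:layer} is clear. Otherwise, let $U_i$ be minimal among the saturated subspaces containing $U_{i-1}$ for which $a_i=\alpha(U_i)-\alpha(U_{i-1})\ge K$. Put
\[
\ell_i=\min\{\lfloor a_i/K\rfloor+1,\ \dim(U_i/U_{i-1})\}.
\]
Suppose that some $U$ violates \eqref{eq:layer}. If $\ell_i=\dim(U_i/U_{i-1})$, then $U$ is a jump from $U_{i-1}$, which is impossible. So $\ell_i=\lfloor a_i/K\rfloor+1$. Starting from $U$, make jumps for as long as possible. We arrive at a saturated subspace of $U_i$, which is $U_i$ by minimality. This takes $\ell_i-1$ jumps, so $a_i\ge K+(\ell_i-1)K>a_i$, a contradiction.

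The increments of $\alpha$ add up to at most $r$, and all but the last are at least $K$. This gives the three numerical bounds.
\end{proof}

\subsection{Decoupling layer by layer}
\begin{proposition}\label{prop:rank}
Let $\bff$ be defined over $\bbK$ and have degree at most $d$. Suppose that $m$, $n$ and $\dim\scrS(\bff)$ are at most $r$, and that any two rank-one matrices in $\scrS(\bff)$ with the same range are proportional. Then $R_\bbK(\bff)\le(2rd)^{3\sqrt r+3}$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:layers} to $\scrS=\scrS(\bff)$ with $K=\lfloor\sqrt r\rfloor+1\ge2$, and put $\kappa=2K-2\le2\sqrt r$. As $r/K<\sqrt r$, we have $\ell_i\le K$, $q\le\sqrt r+1$ and $\sum_i\ell_i\le2\sqrt r+1$. We construct finite sets $\Omega_q=\emptyset,\Omega_{q-1},\dots,\Omega_0$ such that
\[
\bfe^\top\bff\in\scrR(\Omega_i)\quad\text{for all }\bfe\in U_i^\perp .
\]

Suppose that $\Omega_i$ is given. Let $\bfP$ be any $\ell_i\times n$ matrix with $\bfP U_{i-1}=0$ and $\bfP U_i=\bbC^{\ell_i}$. We verify the assumptions of Lemma~\ref{lem:integrate} for the space $\scrS'=\bfP\scrS_{U_i}$, the map $\bfP\bff$ and the set $\Omega_i$.

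For a nonzero $\bfw\in\bbC^{\ell_i}$, the subspace $U=\{\bfy\in U_i:\bfP\bfy\in\bbC\bfw\}$ contains $U_{i-1}$ and has codimension $\ell_i-1$ in $U_i$. The matrices $\bfw\bfv^\top$ in $\scrS'$ form the space $\bfP\scrS_U$. Since $\bfP\scrS_{U_{i-1}}=0$, its dimension is at most $K-1$ by \eqref{eq:layer}. Letting $\bfw$ vary, we see that the set $Y$ of $\scrS'$ has dimension at most $(\ell_i-1)+(K-2)<\kappa$.

Now let $\bPhi$ be a relation of $\scrS'$. The functional $\bfB\mapsto\langle\bPhi,\bfP\bfB\rangle$ vanishes on $\scrS_{U_i}$. This space is the common kernel in $\scrS$ of the entries of $\bfe^\top\bfB$, $\bfe\in U_i^\perp$. Hence, on $\scrS$, the functional is a linear combination of these entries. Substituting $\bfB=\bfJ_\bff(\bfu)$ shows that $\bPhi[\bfP\bff]$ is a combination of derivatives of the polynomials $\bfe^\top\bff$. Therefore it lies in $\scrR(\Omega_i)$.

So Lemma~\ref{lem:integrate} applies. The rows of at most $n$ such matrices $\bfP$, together with $U_i^\perp$, span $U_{i-1}^\perp$. Let $\Omega_{i-1}$ be the union of $\Omega_i$ and the corresponding sets $\Gamma'$. The numbers $N_i=\max\{|\Omega_i|,(d+1)^\kappa\}$ satisfy
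\[
N_{i-1}\le(1+nm^{\ell_i}d)N_i\le2d\,r^{\ell_i+1}N_i,\qquad N_q\le(2d)^\kappa .
\]
It follows that $|\Omega_0|\le(2d)^{3\sqrt r+1}r^{3\sqrt r+2}$.

All components of $\bff$ lie in $\scrR(\Omega_0)$, so $n\le r$ complex branches per point suffice. If $\bbK=\bbR$, first replace each non-real point $\bfv$ by $d+1\le2d$ real points on the line through $\bfv$ and $\bar\bfv$, and then take real parts of the coefficients. In both cases there are at most $(2d)^{3\sqrt r+2}r^{3\sqrt r+3}$ branches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:slices} over $\bbC$, the rank-one matrices in $\scrS(\bff)$ are among the multiples of the $\bfB_k$. In the stable case they also satisfy the tangent condition of Proposition~\ref{prop:dim}. This gives both bounds involving $\Delta$.

Every Jacobian is a combination of the $\bfB_k$. So $\dim\scrS(\bff)\le r$, and $\bff$ depends only on $\bfV^\top\bfu$ and takes its values in the range of $\bfW$. After linear changes of coordinates over $\bbK$, we may discard unused inputs and outputs and assume that $m,n\le r$. The above properties of $\scrS(\bff)$ are preserved. Two non-proportional rank-one matrices with the same range would span infinitely many. Thus Proposition~\ref{prop:rank} applies, and part~1 follows.

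In the stable case, Proposition~\ref{prop:dim} gives
\[
\bff(\bfu)=\sum_{k=1}^r\bfw_k\,g_k(\bfv_k^\top\bfu)+\bfp(\bfu),\qquad\bfp=\bff_1+\dots+\bff_{n-1}.
\]
If $\bbK=\bbR$, we can replace the $g_k$ by their real parts. We have $\scrS(\bfp)\subseteq\scrS(\bff)$ and $\deg\bfp\le r$. Proposition~\ref{prop:rank} applied to $\bfp$ proves part~2.
\end{proof}

\section{The role of the assumptions}\label{sec:assumptions}
The two examples in this section prove the two parts of Theorem~\ref{thm:examples}.

\subsection{Uniqueness without stability}
\begin{example}
For $d\ge3$, let
\[
\bff(\bfu)=\begin{bmatrix}d\,u_1^{d-1}(u_2+u_3)\\2u_1^d\\0\end{bmatrix}
+\begin{bmatrix}0\\u_2^2\\u_3^2\end{bmatrix}
+(u_1+u_2+u_3)^2\begin{bmatrix}1\\1\\1\end{bmatrix}.
\]
The space $\scrS(\bff_d)$ is spanned by $\bfE_{11}$ and $\bfE_{12}+\bfE_{13}+2\bfE_{21}$. The space $\scrS(\bff_2)$ is spanned by $\bfE_{22}$, $\bfE_{33}$ and the matrix of ones. So $\scrS(\bff)$ consists of the matrices
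\[
\bfC=\begin{bmatrix}*&a&a\\2a-b&*&b\\b&b&*\end{bmatrix}
\]
with arbitrary diagonal.

If $\bfC$ has rank one, then $c_{12}c_{23}c_{31}=c_{13}c_{32}c_{21}$, that is, $ab(a-b)=0$. If $b=0$, the identity $c_{13}c_{21}=c_{11}c_{23}$ gives $a=0$, and $\bfC$ is a multiple of some $\bfE_{ii}$. If $b\ne0$, then $a=b$ or $a=0$. In both cases $c_{21}$, $c_{23}$ and $c_{31}$ are nonzero, so the vanishing of the $2\times2$ minors determines the diagonal. We get the multiples of the matrix of ones and of $[0,-1,1]^\top[1,1,-1]$.

These five real matrices form a basis of $\scrS(\bff)$. By Lemma~\ref{lem:slices}, the tensor has a real decomposition of rank $5$ that is unique over $\bbC$. On the other hand, setting $u_3=0$ in the first component of $\bff_d$ gives a multiple of $u_1^{d-1}u_2$, which has Waring rank $d$ \cite{CCG}. Together with Theorem~\ref{thm:upper}, this shows that $d\le R_\bbC(\bff)\le6(d+1)$.
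\end{example}

\subsection{Uniqueness over the real numbers}
The differential of a holomorphic function never has real rank one. We embed these differentials in a space with a unique basis of real rank-one matrices.

\begin{example}
Identify $\bbC$ with $\bbR^2$. Let $\nu=(j,\epsilon)$ range over $\{1,\dots,\rho\}\times\{1,\mathrm i\}$. The inputs are $z_1,\dots,z_\rho\in\bbC$ and $s_\nu\in\bbR$. The outputs are $y\in\bbC$ and $t_\nu\in\bbR$. Let $\scrS$ be the space of real-linear maps
\[
y=\sum_ja_jz_j+\sum_{\nu=(j,\epsilon)}\epsilon\bigl(\tfrac12\bar\gamma_\nu\bar z_j+\gamma_\nu s_\nu\bigr),\qquad
t_\nu=\operatorname{Re}(\bar\gamma_\nu z_j)+\sigma_\nu s_\nu ,
\]
with parameters $a_j,\gamma_\nu\in\bbC$ and $\sigma_\nu\in\bbR$. Its real dimension is $8\rho$.

The equation $\bar\zeta=\zeta^2$ has four solutions: zero and the cube roots of unity. For each solution and each $\nu=(j,\epsilon)$, define a rank-one map $\bfB_{\nu,\zeta}=\bfw_{\nu,\zeta}\bfv_{\nu,\zeta}^\top$ by
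\[
t_\nu=\bfv_{\nu,\zeta}^\top\bfu=\operatorname{Re}(\bar\zeta z_j)+s_\nu,\qquad y=\epsilon\zeta t_\nu,\qquad t_\mu=0\quad(\mu\ne\nu).
\]
It lies in $\scrS$, with $\gamma_\nu=\zeta$, $\sigma_\nu=1$, $a_j=\epsilon|\zeta|^2/2$ and all other parameters zero. The pairs $(\zeta,1)$ span $\bbC\times\bbR$. The only nonzero parameter of $\sum_{\zeta\ne0}\bfB_{\nu,\zeta}-3\bfB_{\nu,0}$ is $a_j=3\epsilon/2$. Hence these $8\rho$ maps form a basis of $\scrS$.

\emph{Rank-one elements.} If all $\gamma_\nu$ and $\sigma_\nu$ vanish, the real rank is $0$ or $2$. Otherwise, for some $\nu$ both the row $t_\nu$ and the column $s_\nu$ are nonzero. Rank one then forces $\sigma_\nu\ne0$, say $\sigma_\nu=1$. Reading the column $s_\nu$, we get $t_\mu=0$ for $\mu\ne\nu$ and $y=\epsilon\gamma_\nu t_\nu$. The first condition gives $\gamma_\mu=\sigma_\mu=0$. Comparing the coefficients of $\bar z_j$ in the second gives $\bar\gamma_\nu=\gamma_\nu^2$. So the map is one of the $\bfB_{\nu,\zeta}$.

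\emph{Tangent elements.} Let $\bfC\in\scrS\cap T(\bfB_{\nu,\zeta})$. After subtracting a multiple of $\bfB_{\nu,\zeta}$, we may assume that $\sigma_\nu=0$. The map $\bfC$ sends the kernel of $\bfB_{\nu,\zeta}$ into its range. So on the hyperplane $s_\nu=-\operatorname{Re}(\bar\zeta z_j)$ its outputs satisfy $t_\mu=0$ for $\mu\ne\nu$ and $y=\epsilon\zeta t_\nu$. Again $\gamma_\mu=\sigma_\mu=0$, and the coefficients of $\bar z_j$ give $\bar\gamma_\nu=2\zeta\gamma_\nu$. As $2|\zeta|\ne1$, we get $\gamma_\nu=0$. Then all $a_j$ vanish and $\bfC=0$.

\emph{The polynomial map.} Let $F$ be a generic complex form of degree $d\ge5$ in $z_1,\dots,z_\rho$. Let $\bfp$ be the real map with outputs $y=F(z_1,\dots,z_\rho)$ and $t_\nu=0$. Its Jacobians lie in $\scrS$. Set
\[
\bff(\bfu)=\bfp(\bfu)+\sum_{\nu,\zeta}\bfw_{\nu,\zeta}(\bfv_{\nu,\zeta}^\top\bfu)^4 .
\]
The cubes $(\bfv_{\nu,\zeta}^\top\bfu)^3$ are independent. Indeed, in a vanishing combination, the coefficient of $s_\nu$ is a combination of the three independent squares $(\operatorname{Re}\bar\zeta z_j)^2$, $\zeta\ne0$. This eliminates all terms except the independent cubes $s_\nu^3$. Hence the real span of the Jacobians of $\bff$ is $\scrS$. By Lemma~\ref{lem:slices}, the tensor has a stable decomposition of rank $8\rho$ that is unique over $\bbR$.

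After complexification, $z_j$, $\bar z_j$ and $s_\nu$ are independent coordinates, and $F$ is a complex combination of two components of $\bff_d$. Setting $\bar z_j=s_\nu=0$ expresses $F$ as a sum of $R_\bbC(\bff)$ powers of linear forms in $\rho$ variables. Since $F$ is generic, counting parameters gives $\rho\,R_\bbC(\bff)\ge\binom{d+\rho-1}{d}$.
\end{example}

Without any uniqueness assumption, the reduction to $m,n\le r$ gives $R_\bbR(\bff)\le r\binom{d+r-1}{d}$ for a tensor of real rank $r$. Thus the worst-case growth in $d$ is $d^{\Theta(r)}$ with or without real uniqueness and stability.

\subsection{Kruskal's condition}
The statement in \cite[\S6.1]{UDI} mentions Kruskal's condition as a special case. For completeness, we check that it is correct in that case.

\begin{remark}
Kruskal's condition implies that the Kruskal ranks satisfy $k_\bfV+k_\bfW\ge r+2$. Write $\bfJ_\bff(\bfu)=\sum_i\eta_i(\bfu)\bfB_i$ with polynomials $\eta_i$. The symmetry of second derivatives gives
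\[
\sum_i(\bfe^\top\bfw_i)\,\bfv_i\wedge\nabla\eta_i=0\quad\text{for all }\bfe .
\]
Fix $k$ and a set $G\ni k$ of $r-k_\bfW+2\le k_\bfV$ indices. For $j\in G\setminus\{k\}$, choose $\bfe$ with $\bfe^\top\bfw_k\ne0$ that annihilates the $k_\bfW-1$ vectors $\bfw_i$, $i\notin G\setminus\{j\}$. Taking the exterior product with all $\bfv_i$, $i\in G\setminus\{j,k\}$, shows that $\nabla\eta_k$ lies in the span of the $\bfv_i$, $i\in G\setminus\{j\}$. The intersection of these spans over $j$ is $\bbK\bfv_k$. So $\eta_k=g_k'(\bfv_k^\top\bfu)$ for some polynomial $g_k$, and $R_\bbK(\bff)=r$.
\end{remark}

\section{Conclusions and perspectives}\label{sec:concl}
A unique CP decomposition of the Jacobian or coefficient tensor does not certify a decoupled representation, even when it is stable and its first two factors are generic. For real decompositions of rank $r$ that are stable and unique over $\bbC$, the worst-case number of branches is $\exp(r^{1/2+o(1)})$. It is unbounded if stability is dropped or if uniqueness holds only over $\bbR$. The structured decompositions proposed in \cite{UDI} are therefore needed in general, including in cases where the unstructured decomposition is already unique.

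Two questions remain open. Our bounds on $\log E(r)$ differ by a factor of order $\log r$, and we do not know whether $E(r)=4^{(1+o(1))\sqrt r}$. Also, we used only the finiteness of the condition number. It would be useful to know how the worst case depends on its size.

\begin{thebibliography}{99}
\bibitem{VVU} A.~Van Mulders, L.~Vanbeylen, K.~Usevich, Identification of a block-structured model with several sources of nonlinearity, in: Proc. European Control Conference, 2014.
\bibitem{DIS} P.~Dreesen, M.~Ishteva, J.~Schoukens, Decoupling multivariate polynomials using first-order information and tensor decompositions, SIAM J. Matrix Anal. Appl. 36 (2015) 864--879.
\bibitem{DUDI} J.~De Jonghe, K.~Usevich, P.~Dreesen, M.~Ishteva, Tensor-based multi-layer decoupling, arXiv:2604.10858.
\bibitem{UDI} K.~Usevich, P.~Dreesen, M.~Ishteva, Decoupling multivariate polynomials: interconnections between tensorizations, arXiv:1703.02493.
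\bibitem{GOV} F.~Gesmundo, A.~Oneto, E.~Ventura, Partially symmetric variants of Comon's problem via simultaneous rank, arXiv:1810.07679.
\bibitem{CQU} P.~Comon, Y.~Qi, K.~Usevich, Identifiability of an X-rank decomposition of polynomial maps, SIAM J. Appl. Algebra Geom. 1 (2017) 388--414.
\bibitem{Li} J.~Li, The Comon rank gap of a third-order symmetric tensor can exceed one, arXiv:2610.01660.
\bibitem{Shp} A.~Shpilka, Improved debordering of Waring rank, arXiv:2502.03150.
\bibitem{Spe} D.~C.~Spencer, Overdetermined systems of linear partial differential equations, Bull. Amer. Math. Soc. 75 (1969) 179--239.
\bibitem{BV} P.~Breiding, N.~Vannieuwenhoven, The condition number of join decompositions, SIAM J. Matrix Anal. Appl. 39 (2018) 287--309.
\bibitem{CO} L.~Chiantini, G.~Ottaviani, On generic identifiability of 3-tensors of small rank, SIAM J. Matrix Anal. Appl. 33 (2012) 1018--1037.
\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A.~Griffiths, J.~Harris, Geometry of Algebraic Curves, Vol.~I, Springer, 1985.
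\bibitem{CFN} M.~Chardin, A.~L.~Fall, U.~Nagel, Bounds for the Castelnuovo--Mumford regularity of modules, Math. Z. 258 (2008) 69--80.
\bibitem{GLP} L.~Gruson, R.~Lazarsfeld, C.~Peskine, On a theorem of Castelnuovo, and the equations defining space curves, Invent. Math. 72 (1983) 491--506.
\bibitem{IK} A.~Iarrobino, V.~Kanev, Power Sums, Gorenstein Algebras, and Determinantal Loci, Lecture Notes in Math. 1721, Springer, 1999.
\bibitem{EN} J.~A.~Eagon, D.~G.~Northcott, Ideals defined by matrices and a certain complex associated with them, Proc. Roy. Soc. London Ser. A 269 (1962) 188--204.
\bibitem{Kle} S.~L.~Kleiman, The transversality of a general translate, Compositio Math. 28 (1974) 287--297.
\bibitem{CCG} E.~Carlini, M.~V.~Catalisano, A.~V.~Geramita, The solution to the Waring problem for monomials and the sum of coprime monomials, J. Algebra 370 (2012) 5--14.
\end{thebibliography}
\end{document}
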